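\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Sorting Proof of the Greedy Error Bound for Continuous Brain Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous models describe the structural connectivity of a brain by a symmetric function of two cortical locations. Consagra, Cole, Qiu and Zhang compress an i.i.d.\ sample of such functions with $K$ greedily chosen separable basis functions, and bound the large-sample mean squared residual by a multiple of $1/(K+1)$. We give a simpler proof of their bound from two of their three assumptions: the covariance eigenfunctions have uniformly absolutely summable expansions in one common orthonormal separable system, and the square roots of the eigenvalues are summable. Under these assumptions the greedy procedure, with each step solved exactly, sorts a sequence of sample second moments and removes the $K$ largest. The bound then follows from the strong law of large numbers and a one-line tail estimate. The same argument identifies the limiting error and replaces $1/(K+1)$ by the best possible factor, $1/(4K)$.
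\end{abstract}

\section{Introduction}\label{sec:introduction}

The \textit{structural connectivity} of the brain records how white matter fibers join different parts of the cortex. It is usually summarized by a matrix indexed by the regions of an atlas. Continuous models dispense with the atlas and assign a connection strength to every pair of cortical points \citep{moyer2017}. Each subject then contributes a function on a four-dimensional domain, and a sample of these functions must be compressed before it can be analyzed. \citet{consagra2023} do so by greedily selecting basis functions of the form $\xi(\omega_1)\xi(\omega_2)$. Their main approximation result (Theorem~1 there, first stated in \citealp{consagra2022}) says that, under assumptions on the covariance, the mean squared residual after $K$ steps is at most a constant times $1/(K+1)$ in the large-sample limit.

Their proof, the only earlier one we know, adapts the analysis of greedy approximation from a general dictionary \citep{devore1996,barron2008}. It has two sources of complexity. First, the error is controlled indirectly: the gain at each step is bounded below by a multiple of the squared current error, and the resulting nonlinear recurrence is solved by induction. Second, the recurrence contains an infinite sum of square roots of sample moments. The large-sample limit must be passed through this sum, which does not follow from termwise convergence alone.

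We avoid both steps by computing the error exactly. Our contributions are as follows.
\begin{enumerate}
\item We show that when the sampled functions are diagonal in a common orthonormal basis, as the assumptions of \citet{consagra2023} require, each exact greedy step deletes the largest entry of a fixed summable sequence.
\item We deduce their bound from two of their three assumptions, a common separable expansion of the eigenfunctions and summability of the square roots of the eigenvalues (Assumptions~\ref{assm:system} and \ref{assm:decay} below). With no additional work, the proof shows that the limiting error exists, gives its value, and improves $1/(K+1)$ to $1/(4K)$. An example shows that this factor is attained.
\end{enumerate}

The ingredients have classical precedents. \citet[Theorem~3.2]{zhang2001} proved that successive best rank-one approximations recover an orthogonally decomposable tensor; see also \citet{mu2017}. Our sorting step is a variant of this fact in which the coefficient vectors along the subject mode need not be orthogonal. The tail estimate is the sharp form of the inequality usually named after Stechkin \citep[Theorem~2.5]{foucart2013}, and the passage to the limit is the argument of \citet{scheffe1947}. What we add is the observation that these facts suffice for the connectivity bound. All three are proved below in the form needed. The results of \citet{consagra2023} on local hypothesis testing are independent of this bound and are not treated here.

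\section{Statistical Framework}\label{sec:framework}

This section fixes the model and states the assumptions.

\subsection{Random Connectivity Functions}

Let $\Omega$ be the disjoint union of two copies of the sphere $\mathbb{S}^2$, one for each hemisphere, and let $\mathcal{H}$ be the space of real symmetric functions in $L^2(\Omega\times\Omega)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, and $|\cdot|$ for the Euclidean norm. Put $(\xi\otimes\eta)(\omega_1,\omega_2)=\xi(\omega_1)\eta(\omega_2)$, so that $\langle\xi\otimes\xi,\eta\otimes\eta\rangle=\langle\xi,\eta\rangle^2$.

The centered connectivity is a random element $U$ of $\mathcal{H}$ with $\E U=0$ and $\E\|U\|^2<\infty$. Let $\rho_k$ be the positive eigenvalues of its covariance operator and $\psi_k$ the corresponding orthonormal eigenfunctions. The Karhunen--Lo\`eve expansion, which converges in $\mathcal{H}$ almost surely, is
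\begin{equation}\label{eqn:KL}
U=\sum_k Z_k\psi_k,\qquad Z_k=\langle U,\psi_k\rangle,\qquad \E Z_k^2=\rho_k .
\end{equation}

\subsection{Assumptions on the Covariance}

\begin{assumption}[Common Separable System]\label{assm:system}
There are a finite or countable orthonormal system $(e_j)$ in $L^2(\Omega)$ and a constant $B_1<\infty$ such that, for every $k$,
$$
\psi_k=\sum_j c_{kj}\,e_j\otimes e_j,\qquad \sum_j|c_{kj}|\le B_1 .
$$
\end{assumption}

\begin{assumption}[Eigenvalue Decay]\label{assm:decay}
$\sum_k\sqrt{\rho_k}<\infty$.
\end{assumption}

These are Assumptions S1 and S3 of \citet{consagra2023}, except that we permit equality in the bound by $B_1$. We do not need their Assumption S2, an almost sure bound on $\sum_k|Z_k|$. By adding terms with zero coefficients, we may take $(e_j)_{j\ge1}$ to be an orthonormal basis of $L^2(\Omega)$. Define
$$
S_j=\langle U,e_j\otimes e_j\rangle,\qquad \sigma_j=(\E S_j^2)^{1/2},\qquad \sigma^2=(\sigma_j^2)_{j\ge1}.
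$$

\section{Reduced-Rank Approximation by Sorting}\label{sec:reduced_rank}

This section describes the greedy construction and states the error bound. The proof is in Section~\ref{sec:proofs} of the Supplementary Material.

\subsection{The Greedy Basis}

Given $U_1,\dots,U_N\in\mathcal{H}$, start from $R_{0,i}=U_i$ and, for $k=1,2,\dots$, take
\begin{equation}\label{eqn:greedy}
\xi_k\in\underset{\|\xi\|=1}{\operatorname{argmax}}\;N^{-1}\sum_{i=1}^N\langle R_{k-1,i},\xi\otimes\xi\rangle^2,
\qquad R_{k,i}=U_i-P_kU_i,
\end{equation}
where $P_k$ is the orthogonal projection onto the span of $\xi_1\otimes\xi_1,\dots,\xi_k\otimes\xi_k$. Ties may be broken arbitrarily. \citet{consagra2023} use this rule in their Section~4.2, and in their Section~5.1 they add the constraint that $\xi$ be orthogonal to $\xi_1,\dots,\xi_{k-1}$. Our proof covers both versions. The quantity to be bounded is
$$
r_{K,N}=N^{-1}\sum_{i=1}^N\|R_{K,i}\|^2 .
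$$

\subsection{The Error Bound}

For a nonnegative summable sequence $a=(a_j)_{j\ge 1}$, let
$$
\tau_K(a)=\min_{J:\,\#J=K}\;\sum_{j\notin J}a_j
$$
be the sum that remains when its $K$ largest entries are deleted.

\begin{theorem}\label{thm:main}
Let $U_1,U_2,\dots$ be i.i.d.\ copies of $U$, and suppose that Assumptions~\ref{assm:system} and \ref{assm:decay} hold. With probability one, for every $K\ge1$ and every choice of maximizers in \eqref{eqn:greedy},
$$
\lim_{N\to\infty}r_{K,N}=\tau_K(\sigma^2)
\le\frac{B_1^2\left(\sum_k\sqrt{\rho_k}\right)^2}{4K}
\le\frac{B_1^2\left(\sum_k\sqrt{\rho_k}\right)^2}{K+1}.
$$
The bound with denominator $K+1$ also holds for $K=0$.
\end{theorem}

The last bound is that of \citet{consagra2022,consagra2023}. The idea of the proof is that Assumption~\ref{assm:system} makes every $U_i$ diagonal in the basis $(e_j)$. The objective in \eqref{eqn:greedy} is then the squared length of a convex combination of coefficient vectors, so it is maximized by picking the longest one. Hence $r_{K,N}$ is a tail sum of sample second moments, and it converges to the corresponding population tail sum. Square roots are taken only of population quantities, after the limit.

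\section{Conclusion and Future Directions}

Under Assumptions~\ref{assm:system} and \ref{assm:decay}, the error bound for the greedy connectivity basis reduces to a tail estimate for a sorted sequence. We close with two limits of this analysis. First, like the original theorem, it concerns exact maximization in \eqref{eqn:greedy}, and not the discretized and penalized algorithm used in practice. Second, it relies on the common system in Assumption~\ref{assm:system}, whereas recurrence arguments extend to general dictionaries. Section~\ref{ssec:examples} shows that, when the $\xi_k$ are required to be orthogonal, a uniform trace-norm bound on the eigenfunctions cannot replace this assumption. It would be useful to know how the error behaves when the sample is only approximately diagonal, in the spirit of the perturbation bounds of \citet{mu2017}.

\clearpage
\begin{center}
\textbf{\large Supplementary Material}
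\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theproposition}{S\arabic{proposition}}

\section{Theory and Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the sorting step, which is deterministic.

\begin{proposition}\label{prop:sorting}
Let $U_i=\sum_jS_{ij}\,e_j\otimes e_j\in\mathcal{H}$ for $i=1,\dots,N$, where $(e_j)$ is an orthonormal basis of $L^2(\Omega)$, and put $a_j=N^{-1}\sum_iS_{ij}^2$. Then the maxima in \eqref{eqn:greedy} are attained, and $r_{K,N}=\tau_K(a)$ for every $K$, with or without the orthogonality constraint.
\end{proposition}

\begin{proof}
Let $\bs_j=N^{-1/2}(S_{1j},\dots,S_{Nj})\in\mathbb{R}^N$, so that $|\bs_j|^2=a_j$ and $\sum_ja_j=r_{0,N}<\infty$. Then $m=\max_j|\bs_j|$ exists, and we may assume $m>0$. For a unit vector $\xi=\sum_jx_je_j$, the objective at the first step is
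$$
N^{-1}\sum_{i=1}^N\langle U_i,\xi\otimes\xi\rangle^2=|\bv|^2,
\qquad\text{where }\bv=\sum_jx_j^2\,\bs_j .
$$
Since $\sum_jx_j^2=1$, we have $|\bv|\le m$, with equality when $\xi=e_j$ and $\bs_j$ is a longest vector.

Now let $\xi$ be any maximizer. Then $m^2=\sum_jx_j^2\,(\bv\cdot\bs_j)$, and $\bv\cdot\bs_j<m^2$ unless $\bs_j=\bv$. So $\xi$ lies in the span of the $e_j$ with $j$ in the finite set $I=\{j:\bs_j=\bv\}$. Each $S_{ij}$ is constant over $j\in I$, and $\sum_{j\in I}e_j\otimes e_j$ is the same for every orthonormal basis of this span. We may therefore rotate these $e_j$, without changing any coefficient, so that $\xi$ is one of them. Projecting out $\xi\otimes\xi$ then replaces one longest $\bs_j$ by $\boldsymbol{0}$ and leaves the others unchanged.

The residuals have the same form as the $U_i$, so the argument repeats until they all vanish, after which they stay zero. An index already used has $\bs_j=\boldsymbol{0}$ and belongs to no later set $I$. Thus the $\xi_k$ are distinct members of the current basis, the orthogonality constraint holds automatically, and subtracting $P_kU_i$ removes exactly their terms. After $K$ steps, the $K$ largest $a_j$ have been deleted.
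\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By \eqref{eqn:KL} and Assumption~\ref{assm:system}, almost surely $U=\sum_jS_j\,e_j\otimes e_j$ with $S_j=\sum_kc_{kj}Z_k$. Proposition~\ref{prop:sorting} gives $r_{K,N}=\tau_K(a)$, where $a_j=N^{-1}\sum_{i\le N}\langle U_i,e_j\otimes e_j\rangle^2$.

By the strong law of large numbers, almost surely $a_j\to\sigma_j^2$ for every $j$, and $\sum_ja_j=N^{-1}\sum_i\|U_i\|^2\to\E\|U\|^2=\sum_j\sigma_j^2$. On this event, for every $K$,
$$
|\tau_K(a)-\tau_K(\sigma^2)|\le\sum_j|a_j-\sigma_j^2|
=2\sum_j(\sigma_j^2-a_j)_++\sum_j(a_j-\sigma_j^2)\longrightarrow0,
$$
by dominated convergence, since $(\sigma_j^2-a_j)_+\le\sigma_j^2$. Hence $r_{K,N}\to\tau_K(\sigma^2)$.

The triangle inequality in $L^2(\mathbb{P})$ gives $\sigma_j\le\sum_k|c_{kj}|\sqrt{\rho_k}$, so
$$
L:=\sum_j\sigma_j\le B_1\sum_k\sqrt{\rho_k}<\infty .
$$
For $K\ge1$, let $t$ be the $K$-th largest $\sigma_j$. When the $K$ largest are deleted, the remaining $\sigma_j$ are each at most $t$ and sum to at most $L-Kt$. Therefore
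$$
\tau_K(\sigma^2)\le t(L-Kt)\le\frac{L^2}{4K}\le\frac{L^2}{K+1}.
$$
For $K=0$, we have $\tau_0(\sigma^2)=\sum_j\sigma_j^2\le L^2$.
\end{proof}

\subsection{Sharpness and the Role of the Common System}\label{ssec:examples}

The two examples below are not used in the proof. In both, $Z_1,Z_2,\dots$ are independent uniform signs.

\medskip
\noindent\textbf{\textit{The factor $1/(4K)$ is attained}}: Take $U=\sum_{j=1}^{2K}Z_j\,e_j\otimes e_j$. The assumptions hold with $\psi_j=e_j\otimes e_j$, $B_1=1$ and $\rho_1=\dots=\rho_{2K}=1$. Proposition~\ref{prop:sorting} gives $r_{K,N}=K=(2K)^2/(4K)$ for every $N$.

\medskip
\noindent\textbf{\textit{A trace-norm bound is not enough}}: Section S1.4 of \citet{consagra2023} interprets Assumption~\ref{assm:system} as a uniform bound on the trace norms of the integral operators with kernels $\psi_k$. That condition is strictly weaker, and it does not give the theorem for orthonormal $\xi_k$. Take $U=Z_1\psi_1+Z_2\psi_2$ with
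$$
\psi_1=\frac{e_1\otimes e_1-e_2\otimes e_2}{\sqrt2},\qquad
\psi_2=\frac{e_1\otimes e_2+e_2\otimes e_1}{\sqrt2}.
$$
Both kernels have trace norm $\sqrt2$, and $\|U\|^2=2$. For a unit vector $\xi$, put $w(\xi)=\langle\xi,e_1\rangle^2+\langle\xi,e_2\rangle^2\le1$. Direct expansion gives $\langle\psi_1,\xi\otimes\xi\rangle^2+\langle\psi_2,\xi\otimes\xi\rangle^2=w(\xi)^2/2$. Writing $\gamma_N$ for the sample mean of $Z_1Z_2$, we obtain
$$
N^{-1}\sum_{i=1}^N\langle U_i,\xi\otimes\xi\rangle^2\le(1+|\gamma_N|)\,w(\xi)/2 .
$$
Bessel's inequality gives $\sum_kw(\xi_k)\le2$ for any orthonormal $\xi_1,\dots,\xi_K$. The mean squared residual is therefore at least $1-|\gamma_N|$, which tends to $1$ almost surely, however large $K$ is.

\end{document}
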